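\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newenvironment{proof}{\par{\sc proof.}}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\smin}{\sigma_{\min}}

\title{Subsampling for SubApSnap: The optimal number of rows\\ that serve every parameter value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear systems $A(p)x(p)=b(p)$ of size $n$ often have to be solved for many values of $p\in\R^d$. The SubApSnap algorithm of Jones and Nakatsukasa does so in an $r$-dimensional snapshot space, reading the same $s$ rows every time. Their guarantee for Lipschitz $A(p)$ is a perturbation bound which, for incoherent problems, reaches only a distance $O(\sqrt{s/n})$ from a snapshot point. We remove this restriction. We prove that one set of $s$ rows gives a residual within a factor $24\sqrt{n/s}$ of the best in the snapshot space, for all parameter values and all right-hand sides. This factor has the optimal order, and we determine how many rows it requires, up to constants depending only on $d$. For a fixed relative Lipschitz constant and $n\ge r^2$, the answer is $r$ for one parameter, $r(\log r+\log^*n)$ for two, and $r^{2-2/d}+r\log\log n$ for three or more. We also show that $O(r^2+r\log\log n)$ rows drawn using the leverage scores at a single parameter value work on a ball whose radius does not depend on $n$.
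\end{abstract}

\section{Introduction}
Parameter-dependent linear systems
\[
A(p)x(p)=b(p),\qquad A(p)\in\R^{n\times n},\quad p\in\Omega\subset\R^d,
\]
with $\Omega$ bounded, arise throughout model reduction, PDEs and statistics. SubApSnap~\cite{JN} starts from an orthonormal basis $Q_X\in\R^{n\times r}$ for a few precomputed solutions, called snapshots. With $B(p)=A(p)Q_X$, the best solution in their span is given by $\min_c\|B(p)c-b(p)\|_2$. The algorithm solves instead
\begin{equation}\label{eq:sub}
\min_{\hat c}\|S(B(p)\hat c-b(p))\|_2,
\end{equation}
where the subsampling matrix $S$ consists of $s$ rows of $I_n$. Its speed comes from keeping $S$ fixed as $p$ varies. This paper asks how large $s$ must be for that to be safe.

Let $B(p)=U(p)H(p)$ be the polar decomposition. Subsampling increases the residual by a factor of at most
\[
\Gamma_S(p)=1/\smin(SU(p)),
\]
and for general $b(p)$ no smaller factor is valid. Our assumption is the one in~\cite[Cor.~5.3]{JN},
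\begin{equation}\label{eq:lip}
\|A(p)-A(p')\|_2\le L\|p-p'\|_2\qquad(p,p'\in\Omega).
\end{equation}
Under~\eqref{eq:lip}, the main theorem of that paper~\cite[Thm.~5.2]{JN} gives, with $\sigma_0=\smin(B(p_0))$,
\begin{equation}\label{eq:JN}
\Gamma_S(p)\le\frac1{\smin(SU(p_0))-3L\|p-p_0\|_2/\sigma_0}
\quad\text{if}\quad
L\|p-p_0\|_2<\frac{\sigma_0}{3}\,\smin(SU(p_0)).
\end{equation}
The condition is severe. If $U(p_0)$ is incoherent, that is, its squared row norms are $O(r/n)$, then $\smin(SU(p_0))^2\le\|SU(p_0)\|_F^2/r=O(s/n)$ for \emph{every} $S$. When $L/\sigma_0\asymp1$, covering $[0,1]^d$ by the resulting balls around $r$ snapshot points takes $s\gtrsim nr^{-2/d}$. For fixed $r$ this is a fixed fraction of all rows.

We prove three results, summarised in Table~\ref{tab}.
\begin{enumerate}
\item If $S$ is drawn using the leverage scores of $B(p_0)$ alone, the factor $\smin(SU(p_0))$ can be deleted from the condition in~\eqref{eq:JN} (Theorem~\ref{thm:random}).
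\item A suitable $S$ has $\Gamma_S(p)\le24\sqrt{n/s}$ on all of $\Omega$, with no condition on the snapshot points, once $s$ exceeds a constant multiple of an explicit number $s_*$ (Theorem~\ref{thm:main}).
\item Both $\sqrt{n/s}$ and $s_*$ are optimal, simultaneously in $n$, $r$ and the Lipschitz constant (Theorem~\ref{thm:lower}).
\end{enumerate}
If the residual is also Lipschitz, weighting the rows gives a bound with a constant in place of $\sqrt{n/s}$ (Corollary~\ref{cor:weighted}).

\begin{table}[ht]
\centering
\caption{Order of the number of rows when $\Omega=[0,1]^d$, $L/\smin(B(p))\asymp1$ and $n\ge r^2$. The first line is what~\eqref{eq:JN} needs in order to apply to an incoherent problem. The second uses Theorem~\ref{thm:random} at $O(1)$ parameter values.}\label{tab}
\medskip
\begin{tabular}{c|c|c|c}
 & $d=1$ & $d=2$ & $d\ge3$\\\hline
\cite{JN} & $n/r^2$ & $n/r$ & $n/r^{2/d}$\\
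Leverage scores & $r^2$ & $r^2+r\log^*n$ & $r^2+r\log\log n$\\
Optimal & $r$ & $r(\log r+\log^*n)$ & $r^{2-2/d}+r\log\log n$
\end{tabular}
\end{table}

\section{Existing results}
Reusing indices across parameter values was proposed for CUR approximation in~\cite{PN}. The recent survey~\cite[\S~10.8.2]{EKN} discusses SubApSnap and warns that reuse can fail for a general family. Hrobat and Nakatsukasa~\cite{HN} obtain a bound independent of $p$ for eigenvalue problems, where the coefficient matrix of the least-squares problem does not vary. We know of no improvement of~\eqref{eq:JN} under assumption~\eqref{eq:lip}.

For constant $B$, dual-set sparsification~\cite{BDM}, which extends the method of Batson, Spielman and Srivastava~\cite{BSS}, gives $\Gamma_S=O(\sqrt{n/s})$ for $s\ge2r$. It can be applied to the joint span of all the $B(p)$, but even for a Lipschitz curve this span can be $\R^n$. The oblivious sketches used for residual minimisation in~\cite{BN} mix all rows of $A(p)$.

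A uniform bound on $\Gamma_S$ is a one-sided universal discretisation inequality in the sense of~\cite{LMT}, here for infinitely many subspaces. The sampling theory for nonlinear classes~\cite{ACD,EST} gives two-sided inequalities, with sample sizes at least proportional to $\sum_i\sup_p\|e_i^TU(p)\|_2^2$. Already for $r=1$, this sum can have order $\log n$ when $d=2$ and $n^{1-2/d}$ when $d\ge3$ (Section~\ref{sec:twosided}). We need only $\log^*n$ and $\log\log n$ rows, respectively.

Several of our tools are borrowed. Truncation is a standard route to lower bounds on singular values; see~\cite{KM}. Truncating scale by scale goes back at least to~\cite{Oss}, and the Gaussian change of measure in Lemma~\ref{lem:chain} is the PAC-Bayesian argument of~\cite{AC,Oli}. Lemma~\ref{lem:env} rests on the classical estimate of the effective resistance of a grid~\cite{CRRST}. The two matrix potentials in Lemma~\ref{lem:select} come from~\cite{BSS,BDM} and, in dimension-free form, from~\cite{CNW,CDKU}. We add a third potential, which makes the selected rows obey exponential moment bounds of a Poisson sample. A different comparison of sparsifiers with Poisson sampling, through relative entropy, appears in~\cite[Thm.~7.12]{Erc}.

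{\it Notation}. Positive constants that depend only on $d$ are written $C_d,c_d$ and may change between occurrences. We put $\smin(Z)=\min_{\|x\|_2=1}\|Zx\|_2$, write $\preceq$ for the semidefinite order, and fix $\epsilon=10^{-6}$. For $w\in[0,\infty)^n$ let $\|v\|_w^2=\sum_iw_iv_i^2$. For $t\ge1$ define
\[
\omega_d(t)=\begin{cases}1,&d=1,\\ \log_2(2t),&d=2,\\ t^{1-2/d},&d\ge3,\end{cases}
\qquad
\lambda_d(t)=\begin{cases}1,&d=1,\\ 1+\log^*t,&d=2,\\ \log_2\log_2(4t),&d\ge3,\end{cases}
\]
where $\log^*t$ is the number of applications of $\log_2$ needed to bring $t$ to at most $1$. Note that $t^{1-2/d}\le\omega_d(t)$ for every $d$.

\section{Subsampling: general bounds}
\subsection{Fixed $p$: the worst right-hand side}
We first confirm that $\Gamma_S$ is the right quantity to study.

\begin{lemma}\label{lem:basic}
Let $B=B(p)$ have rank $r<n$. If $\Gamma_S(p)<\infty$, the solution of~\eqref{eq:sub} satisfies
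\[
\|B\hat c-b\|_2\le\Gamma_S(p)\min_c\|Bc-b\|_2\qquad\text{for all }b\in\R^n.
\]
No rule that computes $\hat c$ from $B$ and $Sb$ achieves a factor smaller than $\Gamma_S(p)\in[1,\infty]$.
\end{lemma}
\begin{proof}
The inequality is~\cite[Lem.~5.1]{JN}. For the converse let $v$ be a unit vector in the range of $B$ with $\|Sv\|_2=\gamma=1/\Gamma_S(p)$; we may assume $\gamma<1$. A rule with a finite factor returns $0$ for $b=0$. It therefore returns $0$ for $b=v-S^TSv$, as $Sb=0$. Since $b^Tv=\|b\|_2^2=1-\gamma^2$, the distance from $b$ to the span of $v$ is $\gamma\|b\|_2$.
\end{proof}

\subsection{Varying $p$: an ellipsoid containing the increments}
Fix $0<\eta\le1/3$ and $p_0\in\Omega$ with $\sigma_0=\smin(B(p_0))>0$. We call
\[
\Omega_0=\{p\in\Omega:L\|p-p_0\|_2\le\eta\sigma_0\}
\]
the \emph{patch} at $p_0$. Put $U_0=U(p_0)$ and $F(p)=B(p)H(p_0)^{-1}$, which has the same range as $B(p)$. When working in a patch, we translate the parameter and multiply it by $L/(3\eta\sigma_0)$, so that
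\begin{equation}\label{eq:patch}
\Omega_0\subset[0,1)^d,\qquad\|F(p)-F(p')\|_2\le3\eta\|p-p'\|_2,\qquad\|F(p)-U_0\|_2\le\eta.
\end{equation}
In each half-open dyadic cube that meets $\Omega_0$ we mark a point of $\Omega_0$. The unit cube receives $p_0$, and a cube containing its parent's mark inherits it. For a dyadic scale $\rho=2^{-j}$, let $p^\rho$ be the mark of the cube of side $\rho$ containing $p$. Thus $p^1=p_0$ and
\begin{equation}\label{eq:round}
\|F(p)-F(p^\rho)\|_2\le3\sqrt d\,\eta\rho.
\end{equation}

\begin{lemma}\label{lem:env}
Let $Q$ be a dyadic cube of side $\rho$ meeting $\Omega_0$, and let $g\ge1$ be a power of two. There is an $n\times n$ matrix $M_Q\succeq0$ with $\tr M_Q\le C_dr\eta^2\rho^2\omega_d(g^d)$ such that
\[
DD^T\preceq M_Q\qquad\text{for all }D=F(p^{\rho/g})-F(p^\rho),\quad p\in Q\cap\Omega_0.
\]
\end{lemma}
\begin{proof}
The Laplacian of the grid graph on $\{0,\dots,g-1\}^d$ has eigenvalues $\mu_k=4\sum_j\sin^2(\pi k_j/2g)\ge4\|k\|_2^2/g^2$, with $k$ ranging over the same set. Its orthonormal eigenvectors are products of cosines, with entries bounded by $(2/g)^{d/2}$. Expanding a function $\phi$ in this basis and using Cauchy--Schwarz gives, for any two vertices $a,a'$,
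\begin{equation}\label{eq:res}
|\phi(a)-\phi(a')|^2\le R\sum_{\text{edges }\{u,v\}}|\phi(u)-\phi(v)|^2,
\qquad R=4(2/g)^d\sum_{k\ne0}\mu_k^{-1}.
\end{equation}
As $\sum_{k\ne0}\|k\|_2^{-2}\le C_d\sum_{j=1}^{g}j^{d-3}$, we have $R\le C_dg^{2-d}\omega_d(g^d)$.

By Kirszbraun's theorem, $F$ extends to $\R^d$ with Lipschitz constant $3\eta\sqrt r$ in the Frobenius norm. Identify the $g^d$ subcubes of $Q$ of side $\rho/g$ with the vertices. Let $F_u$ be the value of $F$ at the mark of subcube $u$, or at its centre if it has no mark, and set
\[
M_Q=R\sum_{\text{edges }\{u,v\}}(F_u-F_v)(F_u-F_v)^T.
\]
The sum has at most $dg^d$ terms, each of trace at most $36dr\eta^2\rho^2/g^2$, which gives the trace bound. Both $F(p^{\rho/g})$ and $F(p^\rho)$ are among the $F_u$. Applying~\eqref{eq:res} to each entry of $F_u^Ty$ gives $\|D^Ty\|_2^2\le y^TM_Qy$ for all $y$.
\end{proof}

\subsection{Varying $p$: clipping the increments}
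For $d\ge2$ the trace in Lemma~\ref{lem:env} is unbounded as $g\to\infty$, because single entries of $F(p)$ can have tall peaks. A peak, however, can do no more harm than cancel the row it sits in. To express this, let $\ell_i=\|e_i^TU_0\|_2^2$ be the leverage scores, which sum to $r$, and define
\[
\|v\|_{w,\ell}^2=\sum_iw_i\min\{v_i^2,\ell_i\}.
\]
The function $\|\cdot\|_{w,\ell}$ is at most $\|\cdot\|_w$ and obeys the triangle inequality, since $t\mapsto\min\{|t|,\sqrt{\ell_i}\}$ is subadditive. For a unit vector $x$ we have $(U_0x)_i^2\le\ell_i$, so $\|U_0x\|_{w,\ell}=\|U_0x\|_w$. Hence
\begin{equation}\label{eq:clip}
\|F(p)x\|_w\ge\|U_0x\|_w-\|(F(p)-U_0)x\|_{w,\ell}.
\end{equation}

We control the last term, for all $p$ and $x$, through one scalar quantity. Given $K>0$ and a probability measure $\nu$ on vectors $\xi\in[0,\infty)^n$, put
\begin{equation}\label{eq:E}
\psi(\xi)=K\sum_i\ell_i(e^{\xi_i}-1),\qquad
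\mathcal E(w)=\int\exp\Big(K\sum_iw_i\ell_i\xi_i-\psi(\xi)\Big)\,d\nu(\xi).
\end{equation}

\begin{lemma}\label{lem:chain}
Let $m\ge1$, let $\rho\in[1/(2r),1]$ be a dyadic scale, and put $\Delta=\sup_{p\in\Omega_0}\|F(p)-F(p^\rho)\|_2$. Suppose that, for a sufficiently large $C_d$,
\begin{equation}\label{eq:K}
K\ge C_d\big(r\eta^2\rho^2+\log(2r)+\lambda_d(m)\big).
\end{equation}
Then there is a probability measure $\nu$ on $\{\xi\ge0:\psi(\xi)\le2rK\}$ such that every $w\in[0,m]^n$ with $\mathcal E(w)\le e^{\epsilon K}$ satisfies
\[
\|(F(p)-F(p^\rho))x\|_{w,\ell}\le2\Delta+0.01\qquad\text{for all }p\in\Omega_0,\ \|x\|_2=1.
\]
\end{lemma}
\begin{proof}
\emph{The scales.} Let $\rho_0$ be the largest dyadic scale not exceeding $(rK)^{-4}$. By~\eqref{eq:K}, $\rho_0\le\rho$, and $\rho_0$ is as small as we wish in terms of $d$. Define $\rho_{l+1}=\rho_l/g_l$, where for $d\ge2$ we let $g_l$ be the largest power of two with $\omega_d(g_l^d)\le\rho_l^{-1/2}$. Let $k\ge1$ be the first index with $g_{k-1}\ge m$. For $d=1$ we take $k=1$ and any power of two $g_0\ge m$. In all cases $\rho_k\le\rho_0/m$. With $\theta_l=\frac14\log(1/\rho_l)$, we claim that
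\begin{equation}\label{eq:scales}
k\le C_d\lambda_d(m),\qquad\sum_{l<k}\rho_l^{1/4}\le2\rho_0^{1/4},\qquad\sum_{l<k}\theta_l^{-1}\le1,
\end{equation}
where this $C_d$ does not depend on the one in~\eqref{eq:K}. This is clear for $d=1$. For $d\ge2$ we have $g_l\ge\rho_l^{-1/(2d)}\ge16$, and so $\theta_{l+1}\ge(1+\frac1{2d})\theta_l$. This gives both sums, and also the bound on $k$ when $d\ge3$. For $d=2$ we have $g_{l+1}\ge2^{\sqrt{g_l}/4}\ge16g_l^2$, whence $g_{l+2}\ge2^{g_l}$ and the bound on $k$ follows.

For each cube $Q$ of side $\rho_l$, $l<k$, that meets $\Omega_0$, Lemma~\ref{lem:env} with $g=g_l$ gives $M_Q$ with $\tr M_Q\le C_dr\rho_l^{3/2}\le r\rho_l$. The rows that may have a peak in $Q$ form the set
\[
J_Q=\{i:(M_Q)_{ii}>\rho_l^{1/2}\ell_i\},\qquad\text{and}\qquad\sum_{i\in J_Q}\ell_i\le r\rho_l^{1/2}.
\]

\emph{The measure.} We assemble $\nu$ from three parts, using only cubes that meet $\Omega_0$.
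\begin{enumerate}
\item[(a)] For each cube of side $\rho_0$, let $E=F(p^{\rho_0})-F(p^\rho)$, which is the same for all $p$ in it. Give mass $\rho_0^d/3$ to the law of $\xi_i=\min\{(Ey)_i^2/\ell_i,1\}$, where $y\sim\mathcal N(0,(\epsilon K)^{-1}I_r)$ and $\xi_i=0$ if $\ell_i=0$.
\item[(b)] Give mass $1/3$ to $\xi=(1,\dots,1)$.
\item[(c)] For each $l<k$ and each $Q$ of side $\rho_l$, give mass $\rho_l^{d+1}$ to $\xi=\theta_l\mathbf 1_{J_Q}$.
\end{enumerate}
The total mass is at most $2/3+\sum_l\rho_l\le1$, and we put the rest at $\xi=0$. In (a) and (b) we have $\xi_i\le1$, so $\psi\le2K\sum_i\ell_i\xi_i\le2rK$. In (a) this also gives $\psi\le2K\|Ey\|_2^2$. In (c) we have $\psi\le rK\rho_l^{1/4}\le1$. Now fix $w,p,x$ as in the statement. We split $F(p)-F(p^\rho)$ at $p^{\rho_0}$ and $p^{\rho_k}$.

\emph{From $\rho$ to $\rho_0$.} Put $\phi(y)=K\|Ey\|_{w,\ell}^2-2K\|Ey\|_2^2$. By (a), $\E e^{\phi(y)}\le3\rho_0^{-d}e^{\epsilon K}$. Shifting the Gaussian by $x$ and using Jensen's inequality,
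\[
\log\E e^{\phi(y)}=\log\E e^{\phi(x+y)-\epsilon Kx^Ty-\epsilon K/2}\ge\E\phi(x+y)-\epsilon K/2.
\]
By symmetry, $|(Ex+Ey)_i|\ge|(Ex)_i|$ with probability at least $1/2$, so $\E\|E(x+y)\|_{w,\ell}^2\ge\frac12\|Ex\|_{w,\ell}^2$. By~\eqref{eq:round}, $\E\|E(x+y)\|_2^2\le\Delta^2+9dr\eta^2\rho^2/(\epsilon K)$. Therefore
\[
\|Ex\|_{w,\ell}^2\le4\Delta^2+\frac{36dr\eta^2\rho^2}{\epsilon K}+3\epsilon+\frac{2\log(3\rho_0^{-d})}{K}\le4\Delta^2+4\epsilon,
\]
where we used~\eqref{eq:K} and $1/\rho_0\le2(rK)^4$.

\emph{From $\rho_0$ to $\rho_k$.} Let $Q_l$ be the cube of side $\rho_l$ containing $p$. Each atom of $\nu$ contributes at most $e^{\epsilon K}$ to $\mathcal E(w)$, so (b) and (c) give
\[
\sum_iw_i\ell_i\le3r,\qquad
\sum_{i\in J_{Q_l}}w_i\ell_i\le\frac{4(d+1)}{K}+\frac{\epsilon+1/K}{\theta_l}.
\]
Let $v=(F(p^{\rho_k})-F(p^{\rho_0}))x$. If $i$ lies in none of the $J_{Q_l}$, telescoping gives $|v_i|\le\sum_{l<k}(M_{Q_l})_{ii}^{1/2}\le2\rho_0^{1/4}\sqrt{\ell_i}$. Each remaining row contributes at most $w_i\ell_i$. By~\eqref{eq:scales} and~\eqref{eq:K},
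\[
\|v\|_{w,\ell}^2\le12r\rho_0^{1/2}+\frac{4(d+1)k}{K}+\epsilon+\frac1K\le4\epsilon.
\]

\emph{Below $\rho_k$.} Here $\|(F(p)-F(p^{\rho_k}))x\|_w\le\sqrt{md}\,\rho_k\le\sqrt d\,\rho_0\le\sqrt\epsilon$. The three parts sum to at most $2\Delta+5\sqrt\epsilon\le2\Delta+0.01$.
\end{proof}

\section{Subsampling: selection for all $p$}
It remains to find sparse weights for which $\mathcal E(w)$ is small. We do this first at random and then greedily. Both arguments use the convexity bound
\begin{equation}\label{eq:conv}
e^{\theta\xi}\le1+\theta(e^\xi-1)\qquad(0\le\theta\le1).
\end{equation}

\subsection{Leverage scores from one parameter value}
\begin{theorem}\label{thm:random}
Assume~\eqref{eq:lip}. Let $p_0\in\Omega$ have $\sigma_0=\smin(B(p_0))>0$, let $\ell_i$ be the leverage scores of $B(p_0)$, and let $0<\eta\le1/3$. Suppose that
\[
C_d\,r\big(r\eta^2+\log(2r)+\lambda_d(n/r)\big)\le s\le n.
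\]
Form $S$ by keeping row $i$ independently with probability $\pi_i=\min\{1,\,s\ell_i/r+s/n\}$. With probability at least $1-3e^{-\epsilon s/r}$, the matrix $S$ has at most $3s$ rows and
\[
\Gamma_S(p)\le6\sqrt{n/s}\qquad\text{for all $p\in\Omega$ with }L\|p-p_0\|_2\le\eta\sigma_0.
\]
\end{theorem}
\begin{proof}
Let $w_i=1/\pi_i$ for the kept rows and $w_i=0$ otherwise, so that $w_i\le n/s$. Take $\nu$ from Lemma~\ref{lem:chain} with $K=s/r$, $m=n/r$ and $\rho=1$, for which $\Delta\le1/3$.

If $\pi_i<1$ then $K\ell_i/\pi_i\le1$, and~\eqref{eq:conv} gives $\E e^{Kw_i\ell_i\xi_i}\le\exp(K\ell_i(e^{\xi_i}-1))$. The same bound is trivial if $\pi_i=1$. Hence $\E\,\mathcal E(w)\le1$, and $\mathcal E(w)\le e^{\epsilon K}$ except with probability $e^{-\epsilon K}$.

The matrix Chernoff bound~\cite{Tropp} states that a sum of independent positive semidefinite matrices of norm at most $1/K$, with mean $I_r$, has an eigenvalue below $1-\theta$ with probability at most $re^{-\theta^2K/2}$. We apply it with $\theta=0.19$ to $\sum_iw_iU_0^Te_ie_i^TU_0$, after splitting the deterministic terms into small equal pieces. Except with probability $re^{-K/60}\le e^{-\epsilon K}$, we get $\|U_0x\|_w\ge0.9$ for all unit $x$. Finally, the expected number of rows is at most $2s$, so by the scalar Chernoff bound it exceeds $3s$ with probability at most $e^{-s/5}\le e^{-\epsilon K}$.

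Outside these three events, \eqref{eq:clip} and Lemma~\ref{lem:chain} give, for all $p\in\Omega_0$ and unit $x$,
\[
\sqrt{n/s}\,\|SF(p)x\|_2\ge\|F(p)x\|_w\ge0.9-\tfrac23-0.01\ge\tfrac29\ge\tfrac16\|F(p)x\|_2 .
\]
\end{proof}

\paragraph{Remarks on Theorem~\ref{thm:random}.}
With $\eta=1/3$, the condition on $p$ is that of~\eqref{eq:JN} without the factor $\smin(SU(p_0))$. Choosing $S$ costs one QR factorisation of $B(p_0)$, and the weights appear only in the proof. Taking $\Omega$ to have two points covers a single $p_*$ with $\|A(p_*)-A(p_0)\|_2\le\sigma_0/3$, with no Lipschitz assumption.

It matters that the family is fixed before $S$ is drawn. If $B(p_0)=U_0$ and $x$ is a minimal right singular vector of $SU_0$, the perturbation $-S^TSU_0xx^T$ has norm $\smin(SU_0)$ and makes $SB$ rank deficient. So an argument valid for every $S$ and every perturbation cannot improve the radius in~\eqref{eq:JN} by more than the factor $3$.

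\subsection{The optimal number of rows}
We now treat $N$ patches together. A label $z\in\{1,\dots,N\}$ indicates the patch to which the central matrix $U_z$, its leverage scores $\ell^z$, and the quantities in~\eqref{eq:E} belong.

\begin{lemma}\label{lem:select}
Let $s$ be an integer with $K=s/(Nr)\ge30$. Let $M\succ0$ be $n\times n$ with $\tr M\le s$, and let $\nu_z$ be probability measures on $\{\xi\ge0:\psi_z(\xi)\le2rK\}$. There is $w\in[0,\infty)^n$ with at most $s$ nonzero entries such that
\begin{enumerate}
\item[(i)] $\|U_zx\|_w\ge\frac14\|x\|_2$ for all $z$ and $x$;
\item[(ii)] $\|y\|_w\le2$ whenever $\|y\|_2\le1$ and $yy^T\preceq M$;
\item[(iii)] $\mathcal E_z(w)\le2$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the following barrier steps, valid for $\alpha>0$. They originate in~\cite[Lem.~3.3--3.5]{BSS} and are proved in this form in~\cite[Lem.~17, 18]{CDKU}.
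\begin{enumerate}
\item[(L)] If $\sum_iv_iv_i^T=I$, $G\succ0$ and $\tr G^{-1}<1/\alpha$, there are numbers $\mathsf L_i$ with $\sum_i\mathsf L_i\ge1/\alpha-\tr G^{-1}$ such that, for $0<1/t\le\mathsf L_i$, the update $G\leftarrow G-\alpha I+tv_iv_i^T$ keeps $G\succ0$ and does not increase $\tr G^{-1}$.
\item[(U)] If $\sum_iu_iu_i^T=T\succ0$ and $Y\succ0$, there are numbers $\mathsf U_i\ge0$ with $\sum_i\mathsf U_i\le1/\alpha+\tr(TY^{-1})$ such that, for $1/t>\mathsf U_i$, the update $Y\leftarrow Y+\alpha T-tu_iu_i^T$ keeps $Y\succ0$ and does not increase $\tr(TY^{-1})$.
\end{enumerate}
In (L), let $v_i^T$ be the rows of an orthonormal basis for the range of $[U_1,\dots,U_N]$, whose dimension is at most $s/30$. Start from $G=I/30$ and use $\alpha=1/(10s)$, so that $\sum_i\mathsf L_i\ge9s$ throughout. In (U), let $T=M(I+M)^{-1}$ and $u_i=T^{1/2}e_i$. Start from $Y=I$ and use $\alpha=1/s$, so that $\sum_i\mathsf U_i\le2s$ throughout.

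Starting from $w=0$ we perform $s$ steps, each adding some $t>0$ to some $w_i$. Write $q_{zi}=K\ell_i^z$, so $\sum_{z,i}q_{zi}=s$. Along with $G$ and $Y$ we update functions $Z_z$, initially equal to $1$, by
\[
Z_z(\xi)\leftarrow Z_z(\xi)\,\frac{1+tq_{zi}(e^{\xi_i}-1)}{1+\psi_z(\xi)/s}.
\]
We shall maintain $\gamma_z:=2-\int Z_z\,d\nu_z>0$ and $\Xi:=\sum_z1/\gamma_z\le N$. Put
\[
\beta_{zi}=\int\frac{Z_z(\xi)\,q_{zi}(e^{\xi_i}-1)}{1+\psi_z(\xi)/s}\,d\nu_z(\xi),\qquad
\beta_z=\sum_i\beta_{zi},\qquad\gamma_z'=\gamma_z+\frac{\beta_z}{s}.
\]
Then $\beta_z\le2rK\int Z_z\,d\nu_z\le4s/N$, and a step turns $\gamma_z$ into $\gamma_z'-t\beta_{zi}$. Let $\Xi'=\sum_z1/\gamma_z'$ and
\[
a_i=\sum_z\frac{\beta_{zi}}{\gamma_z'},\qquad
\mathsf P_i=a_i+\frac1{\Xi-\Xi'}\sum_z\frac{\beta_{zi}}{(\gamma_z')^2},
\]
with $\mathsf P_i=0$ if all $\beta_z$ vanish. If $1/t>\mathsf P_i$, then $\gamma_z'-t\beta_{zi}\ge\gamma_z'(1-ta_i)>0$ and
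\[
\sum_z\frac1{\gamma_z'-t\beta_{zi}}\le\Xi'+\frac1{1/t-a_i}\sum_z\frac{\beta_{zi}}{(\gamma_z')^2}\le\Xi .
\]
Moreover $\Xi-\Xi'\ge s^{-1}\sum_z\beta_z/(\gamma_z')^2$, so $\sum_i\mathsf P_i\le(4s/N)\Xi+s\le5s$.

Since $9s>2s+5s+s$, some $i$ has $\mathsf L_i>\mathsf U_i+\mathsf P_i+\sum_zq_{zi}$. We take this $i$ and $t=1/\mathsf L_i$. All three invariants are preserved, and $tq_{zi}\le1$ for every $z$.

After $s$ steps, $G\succ0$ says that $\sum_iw_iv_iv_i^T\succ I/15$, which gives (i). Likewise $Y\succ0$ says that $T^{1/2}WT^{1/2}\prec I+T\preceq2I$, where $W=\operatorname{diag}(w)$. For $y$ as in (ii), operator monotonicity of $t\mapsto t/(1+t)$ gives $\frac12yy^T\preceq yy^T/(1+\|y\|_2^2)\preceq T$. Hence $\|y\|_w^2\le2\|W^{1/2}TW^{1/2}\|_2\le4$. Finally, \eqref{eq:conv} and $(1+\psi_z/s)^s\le e^{\psi_z}$ give $Z_z(\xi)\ge\exp(\sum_iw_iq_{zi}\xi_i-\psi_z(\xi))$, so (iii) follows from $\gamma_z>0$.
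\end{proof}

We can now prove the main result. For $\Lambda\ge1$ with $r\Lambda^d\le n$, define
\begin{equation}\label{eq:sstar}
m=\frac n{r\Lambda^d},\qquad
s_*=r\Lambda^d\big(\omega_d(\min\{r,m\})+\lambda_d(m)\big).
\end{equation}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:lip}, and suppose that $\sigma=\inf_{p\in\Omega}\smin(B(p))>0$ and $L\diam(\Omega)/\sigma\le\Lambda$. For every integer $s$ with $C_ds_*\le s\le n$, there is a subsampling matrix $S$ with $s$ rows such that $\sup_{p\in\Omega}\Gamma_S(p)\le24\sqrt{n/s}$. Consequently, for every $p\in\Omega$ and every right-hand side,
\[
\|B(p)\hat c(p)-b(p)\|_2\le24\sqrt{n/s}\;\min_c\|B(p)c-b(p)\|_2 .
\]
\end{theorem}
\begin{proof}
Let $\eta=0.01$. The patches at the points of a maximal $\eta\sigma/L$-separated subset cover $\Omega$, and by comparing volumes there are $N\le(201\Lambda)^d$ of them. Repeating patches if necessary, we may assume $N\ge\Lambda^d$. Then $K=s/(Nr)$ is at least as large a multiple of $\omega_d(\min\{r,m\})+\lambda_d(m)$ as we wish, and $n/s\le m/K$.

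We distinguish case A, where $d\ge2$ and $r\le m$, from case B, where $d=1$ or $r>m$. Let $\rho$ be the largest dyadic scale not exceeding $r^{-1/d}$ in case A, and not exceeding $m^{-1/d}$ in case B. In both cases $\omega_d(\rho^{-d})\le C_d\omega_d(\min\{r,m\})$. In patch $z$, apply Lemma~\ref{lem:env} to the unit cube with $g=1/\rho$. The resulting $M_z$ satisfies $\eta^{-2}\tr M_z\le rK/4$. Set
\begin{equation}\label{eq:M}
M=\eta^{-2}\sum_zM_z+\frac s{4n}I+M_0,
\end{equation}
where $M_0\succeq0$ is any matrix of trace at most $s/2$; here $M_0=0$ will do. Then $\tr M\le s$. In case A we have $r\rho^2+\log(2r)\le C_d\omega_d(r)$, so Lemma~\ref{lem:chain} provides measures $\nu_z$. In case B let $\nu_z$ be the point mass at $0$. Take $w$ from Lemma~\ref{lem:select}. Property (ii) with $y=\sqrt{s/(4n)}\,e_i$ gives
\begin{equation}\label{eq:wmax}
w_i\le16n/s\le16m/K\le m.
\end{equation}

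Let $p$ lie in patch $z$ and let $\|x\|_2=1$. Property (ii) with $y=\eta^{-1}(F(p^\rho)-U_z)x$ gives $\|(F(p^\rho)-U_z)x\|_w\le0.02$. We also have $\|(F(p)-F(p^\rho))x\|_{w,\ell^z}\le0.05$. In case A this follows from (iii) and Lemma~\ref{lem:chain}, as $2\le e^{\epsilon K}$ and $\Delta\le2\eta$. In case B, \eqref{eq:round} and~\eqref{eq:wmax} bound its square by $16d\,m^{1-2/d}/K$, which is small because $m^{1-2/d}\le\omega_d(m)=\omega_d(\min\{r,m\})$. Now~\eqref{eq:clip} and (i) yield $\|F(p)x\|_w\ge0.18$, while $\|F(p)x\|_2\le1.01$. Thus
\begin{equation}\label{eq:lowerframe}
\|B(p)c\|_w\ge\tfrac16\|B(p)c\|_2\qquad\text{for all }p\in\Omega,\ c\in\R^r.
\end{equation}
Let $S$ select $s$ rows that include the support of $w$. By~\eqref{eq:wmax}, $\|v\|_w\le4\sqrt{n/s}\,\|Sv\|_2$ for every $v$, and the theorem follows.
\end{proof}

\subsection{Weighted subsampling}
The factor $\sqrt{n/s}$ is the price of allowing arbitrary $b(p)$. In~\cite[\S~5]{JN} it is observed that a snapshot space of accuracy $\delta$ usually leads to a SubApSnap residual $O(\delta)$. The weights just constructed guarantee this when the residual is Lipschitz.

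\begin{corollary}\label{cor:weighted}
In the setting of Theorem~\ref{thm:main}, suppose that for some coefficients $c_0(p)$ the residual $b_0(p)=b(p)-B(p)c_0(p)$ has norm at most $\delta>0$ and Lipschitz constant at most $\Lambda_b\delta/\diam(\Omega)$, where $1\le\Lambda_b^d\le n$. If in addition $s\ge C_d\Lambda_b^d\,\omega_d(n/\Lambda_b^d)$, there are weights $w$ on at most $s$ rows such that the minimiser $\hat c(p)$ of $\|B(p)c-b(p)\|_w$ satisfies
\[
\|B(p)\hat c(p)-b(p)\|_2\le13\delta\qquad\text{for all }p\in\Omega.
\]
\end{corollary}
\begin{proof}
Cover $\Omega$ by at most $C_d\Lambda_b^d$ cubes $Q$ of side $\diam(\Omega)/\Lambda_b$. When $Q$ is rescaled to the unit cube, $b_0/\delta$ is $1$-Lipschitz on it. The proof of Lemma~\ref{lem:env} used only the Lipschitz bound in~\eqref{eq:patch}, so it applies with $r=1$ and the least power of two $g$ such that $g^d\ge n/\Lambda_b^d$. Thus $b_0(p)/\delta=y_Q+y'+y''$, where $y_Q$ is the value at the mark of $Q$, $y'y'^T\preceq M_Q$, and $\|y''\|_2^2\le d/g^2$. It follows that
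\[
\delta^{-2}b_0(p)b_0(p)^T\preceq M_0:=3\sum_Q(y_Qy_Q^T+M_Q)+3dg^{-2}I,
\]
and $\tr M_0\le C_d\Lambda_b^d\omega_d(n/\Lambda_b^d)\le s/2$. Use this $M_0$ in~\eqref{eq:M}. Property (ii) gives $\|b_0(p)\|_w\le2\delta$. Since $B(\hat c-c_0)$ is the weighted least-squares fit to $b_0$, \eqref{eq:lowerframe} gives $\|B(\hat c-c_0)\|_2\le6\|b_0\|_w\le12\delta$. Adding $\|b_0\|_2\le\delta$ completes the proof.
\end{proof}

For $d=1$ the corollary needs $O(r\Lambda+\Lambda_b)$ rows, with no explicit dependence on $n$.

\section{Examples: the number of rows cannot be reduced}
\subsection{A map with many peaks}
Our examples use a map that shows Lemma~\ref{lem:env} to be sharp. Call $t$ \emph{admissible} if $t=g^d$, where $g$ is a power of two that is sufficiently large in terms of $d$.

\begin{lemma}\label{lem:peaks}
Let $d\ge2$ and let $t$ be admissible. There are a $\mathbb Z^d$-periodic $1$-Lipschitz map $f:\R^d\to[0,\infty)^t$ with $\|f\|_2\le1$, points $q_1,\dots,q_t\in[0,1)^d$, and $\tau>0$ such that
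\[
f_a(q_a)=\tau\ \text{ for all }a,\qquad\tau^2\ge c_d\,\omega_d(t)/t.
\]
Each $f_a$ is nonzero at no more than $\kappa$ of these points, where $\kappa=9\sqrt t$ if $d=2$ and $\kappa=1$ if $d\ge3$.
\end{lemma}
\begin{proof}
Let the $q_a$ form the grid of spacing $1/g$, and put $f_a(p)=\varphi(x_a)$ with $x_a=\dist(p,q_a+\mathbb Z^d)$. For $d\ge3$ take $\varphi(x)=\max\{\frac1{2g}-x,0\}$. Then at most one $f_a$ is nonzero at each point, and $\tau=1/(2g)$.

For $d=2$ take
\[
\varphi(x)=\frac{\alpha}{g\sqrt{\log g}}\max\Big\{\log\frac{g^{-1/2}}{\max\{x,1/g\}},\,0\Big\},\qquad\text{so that}\quad\tau=\frac{\alpha\sqrt{\log g}}{2g}.
\]
Almost everywhere, $\sum_a\|\nabla f_a\|_2^2\le\alpha^2(g^2\log g)^{-1}\sum x_a^{-2}$, where the last sum is over $1/g\le x_a\le g^{-1/2}$. Each of the $O(\log g)$ dyadic annuli contributes $O(g^2)$ to it, so $f$ is $1$-Lipschitz for a small absolute constant $\alpha$. A disc of radius $g^{-1/2}$ contains at most $9g$ grid points. This gives $\kappa$, and also $\|f\|_2\le3\sqrt g\,\tau\le1$.
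\end{proof}

\subsection{Optimality of Theorem~\ref{thm:main}}
\begin{theorem}\label{thm:lower}
Let $d,r,\Lambda\ge1$, $n\ge r\Lambda^d$ and $1\le s\le n$, and define $m,s_*$ by~\eqref{eq:sstar}. There are a cube $\Omega\subset\R^d$, an orthonormal $Q_X\in\R^{n\times r}$, and invertible matrices $A(p)$ satisfying~\eqref{eq:lip} with $L\diam(\Omega)/\sigma\le\Lambda$, such that every subsampling matrix with $s$ rows has
\[
\sup_{p\in\Omega}\Gamma_S(p)\ge c_d\sqrt{n/s}\,\max\big\{1,\sqrt{s_*/s}\big\}.
\]
If $s<c_dr\Lambda^d\lambda_d(m)$, the family can be chosen so that, for every such $S$, the matrix $SB(p)$ has rank less than $r$ at some $p$.
\end{theorem}
\begin{proof}
\emph{Step 1: replication.} By a \emph{block} we mean a map $B_0:[0,1]^d\to\R^{n_0\times r_0}$, with $r_0\le r$ and $n_0\le mr_0$, that has Lipschitz constant at most $1/(4\sqrt d)$ and stays within $1/4$ of a matrix with orthonormal columns. Let $B_1$ be block diagonal, with $\lfloor r/r_0\rfloor$ copies of $B_0$ and an identity matrix that brings the number of columns to $r$. It has at most $mr$ rows. Extend it to $\R^d$ by nearest-point projection onto the cube.

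For an integer $1\le j\le\Lambda$ let $\Omega=[0,2j-1]^d$. For $z\in\{0,\dots,j-1\}^d$ let $Q_z=2z+[0,1]^d$ and $\chi_z(p)=\max\{1-\dist_\infty(p,Q_z),0\}$. Form $B(p)$ by stacking the $j^d$ matrices $\chi_z(p)B_1(p-2z)$ and adding zero rows to reach $n$. At each point at most $2^d$ of the $\chi_z$ are nonzero, and one is at least $1/2$. So $B$ has Lipschitz constant $L_B\le C_d$, and $\sigma\ge3/8$. The ratio $L_B\diam(\Omega)/\sigma$ is at most $C_dj$, and at most $1/3$ if $j=1$. We can therefore choose $j\ge c_d\Lambda$ so that it is at most $\Lambda/2$.

Let $Q_X$ consist of the first $r$ columns of $I_n$, and let $A(p)=[B(p),\zeta B_\perp(p)]$. Here $B_\perp(p)$ is a Lipschitz basis for the orthogonal complement of the range of $B(p)$. One is obtained from a basis at $0$ by projecting successively onto the complements at $p/h,2p/h,\dots,p$, where the integer $h$ is so large that consecutive projectors differ by less than $1$ in norm. For small $\zeta>0$, $A(p)$ is invertible and $L\diam(\Omega)/\sigma\le\Lambda$.

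There are at least $c_d\Lambda^dr/r_0$ copies of $B_0$, on disjoint sets of rows. Hence any $S$ selects at most $r_0K$ rows from one of them, where
\[
K=C_d\,s/(r\Lambda^d).
\]
On the corresponding $Q_z$ we have $\chi_z=1$ and the other cutoffs vanish, so the range of $B(p)$ contains that of this copy. It thus suffices to find a block for which every choice of at most $r_0K$ rows is poor.

\emph{Step 2: rank deficiency.} We construct a block with $r_0=1$ in which any $k$ entries have a common zero, where $k+1\ge c_d\lambda_d(m)$. This proves the last assertion, since its hypothesis gives $K<k+1$. For $d=1$, take $k=0$ and $B_0=1$.

Let $d\ge2$, $\rho_1=1/2$ and $t_0=1$. Given $\rho_l$, let $t_l$ be the least admissible number above $t_{l-1}$ whose map $f^{(l)}$ and height $\tau_l$ in Lemma~\ref{lem:peaks} satisfy
\begin{equation}\label{eq:tl}
\frac2{\rho_l\tau_l\sqrt{t_l}}\le\frac{2^{-l}}{4\sqrt d},\qquad\text{and put}\quad\rho_{l+1}=\frac{\rho_l\tau_l}{2\sqrt d}.
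\end{equation}
Then $2^{l+2}/\rho_{l+1}\le\sqrt{t_l}$, so minimality gives $\omega_d(t_{l+1})\le C_dt_l$. Thus $t_1\le C_d$, and $t_{l+1}$ is at most $2^{C_dt_l}$ if $d=2$ and $(C_dt_l)^3$ if $d\ge3$. The largest $k\ge0$ with $t_k\le m$ therefore satisfies $k+1\ge c_d\lambda_d(m)$.

Let $n_0=t_k$. For $1\le l\le k$, split the $n_0$ rows into $t_l$ classes of equal size, and let $a_l(i)$ be the class of row $i$. Define
\[
\phi_{li}(p)=\min\Big\{1,\frac2{\tau_l}f^{(l)}_{a_l(i)}(p/\rho_l)\Big\},\qquad
B_0(p)_i=n_0^{-1/2}\prod_{l=1}^k\big(1-\phi_{li}(p)\big).
\]
The norm and the Lipschitz constant of the vector $n_0^{-1/2}(\phi_{li})_i$ are both at most $2^{-l}/(4\sqrt d)$, by~\eqref{eq:tl}. As all factors lie in $[0,1]$, summing over $l$ shows that $B_0$ is a block.

By periodicity, any closed cube of side $2\rho_l$ has a point in its concentric cube of side $\rho_l$ at which $f^{(l)}_{a_l(i)}(p/\rho_l)=\tau_l$. Within distance $\rho_l\tau_l/2\le\rho_l/2$ of that point, $\phi_{li}=1$. So the cube contains a cube of side $2\rho_{l+1}$ on which $\phi_{li}=1$. Given rows $i_1,\dots,i_k$, start from $[0,1]^d$ and apply this with $i=i_l$ at stage $l$. All $k$ entries vanish on the last cube.

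\emph{Step 3: the constant family.} Let the columns of $B$ be normalised indicator vectors of $r$ disjoint sets of size $\lfloor n/r\rfloor$. One set contains at most $s/r$ selected rows, so $\Gamma_S\ge\sqrt{n/(2s)}$. This proves the theorem when $s\ge\theta s_*$, for any fixed $\theta=\theta(d)>0$.

\emph{Step 4: the term $\omega_d$.} We are left with $c_dr\Lambda^d\lambda_d(m)\le s<\theta s_*$. For small $\theta$, this forces $\omega=\omega_d(\min\{r,m\})$ to be large, so $d\ge2$, and it forces $s_*\le2r\Lambda^d\omega$. Let $t$ be the largest admissible number not exceeding $\min\{r/2,m\}$. Then $t$ is large, $\omega_d(t)\ge c_d\omega$, and
\begin{equation}\label{eq:Kratio}
K/\omega_d(t)\le C_ds/s_*\le1 .
\end{equation}

Put $k_0=\lceil6\kappa\omega_d(t)\rceil=o(t/\log t)$. We need matrices $G_1,\dots,G_t\in\R^{t\times t}$ of norm at most $3$ such that, when they are stacked, every submatrix $G'$ with at most $k_0$ rows and at least $0.99t$ columns has $\smin(G'^T)\ge1/4$. Independent $\mathcal N(0,1/t)$ entries achieve this. Indeed, for a standard Gaussian $t'\times k$ matrix with $t'\ge k$, each of the events $\sigma_{\max}>\sqrt{t'}+\sqrt k+u$ and $\smin<\sqrt{t'}-\sqrt k-u$ has probability at most $e^{-u^2/2}$~\cite[Thm.~II.13]{DS}. There are at most $e^{o(t)}(100e)^{t/100}\le e^{t/10}$ submatrices. Taking $u=\sqrt t$ for the norms and $u=\sqrt t/2$ for the submatrices bounds the failure probability by $te^{-t/2}+e^{t/10-t/8}<1$.

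Let $\alpha=1/(12\sqrt d)$ and $r_0=2t$. For $x,y\in\R^t$, let $B_0(p)\binom xy$ have entries of two kinds, each indexed by a group $a\le t$ and a position $i\le t$:
\[
\text{first kind: }\ t^{-1/2}x_a+\alpha f_a(p)(G_ay)_i,\qquad\text{second kind: }\ t^{-1/2}y_a.
\]
Repeat every row $\mu=\lfloor m/t\rfloor$ times and multiply by $\mu^{-1/2}$. Without the term in $f$ the columns are orthonormal, and that term has norm and Lipschitz constant at most $3\alpha$. Also $n_0=2t^2\mu\le mr_0$, so this is a block.

Suppose that at most $2tK$ of its rows are selected. Say that $a'$ is active for $a$ if $f_{a'}(q_a)\ne0$. Averaged over $a$, the number of selected rows of the first kind is at most $2K$ in group $a$, and at most $2K\kappa$ in the groups active for $a$. By Markov's inequality we can fix $a$ for which these numbers are at most $6K$ and $6K\kappa\le k_0$. Also, the set $J$ of groups with at most $200K$ selected rows of the second kind has $|J|\ge0.99t$.

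For each selected row $(a',i)$ of the first kind with $a'$ active, impose the equation
\[
(G_{a'}y)_i=\begin{cases}-1/(\alpha\tau\sqrt t),&a'=a,\\0,&a'\ne a.\end{cases}
\]
By the submatrix property there is a solution supported on $J$ with
\[
\|y\|_2^2\le\frac{16\cdot6K}{\alpha^2\tau^2t}\le\frac{C_dK}{\omega_d(t)}.
\]
The vector $v=B_0(q_a)\binom{e_a}y$ has norm at least $3/4$ and vanishes on every selected row of the first kind. Using $t\mu\ge m/2$, $K/m=C_ds/n$ and~\eqref{eq:Kratio},
\[
\|Sv\|_2^2\le\frac{200K\|y\|_2^2}{t\mu}\le C_d\,\frac Km\cdot\frac K{\omega_d(t)}\le C_d\,\frac sn\cdot\frac s{s_*},
\]
which is the required bound.
\end{proof}

By Lemma~\ref{lem:basic}, the theorem applies to every rule that reads a fixed set of $s$ entries of the right-hand side, including weighted and nonlinear ones.

\subsection{Two-sided bounds and weighted subsampling}\label{sec:twosided}
Let $d\ge2$, let $n=t$ be admissible, and let $u=n^{-1/2}(1,\dots,1)^T$. On $[0,1]^d$ consider $B(p)=u+\delta f(p)$ with $0<\delta\le1/\sqrt d$, for which $r=\Lambda=1$. When $\delta=1/\sqrt d$,
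\[
\sum_i\sup_p\|e_i^TU(p)\|_2^2\ge n\delta^2\tau^2/4\ge c_d\,\omega_d(n),
\]
as claimed in Section~2.

The same family shows that the term $\omega_d(n)$ in Corollary~\ref{cor:weighted} is needed. For $s\le c_d\omega_d(n)$ take $\delta=4\sqrt{s/n}/\tau$ and $b(p)=\delta f(p)$, so that $c_0=0$ and $\Lambda_b=\sqrt d$ are allowed. Let $w\ne0$ have at most $s$ nonzero entries, the largest being $w_a$. Then $\|B(q_a)\|_w^2\ge w_a\delta^2\tau^2\ge16\|u\|_w^2$. As $b=B-u$, Cauchy--Schwarz gives $|\hat c(q_a)-1|\le1/4$. The residual $u+(\hat c-1)B$ at $q_a$ therefore has norm at least $1/2\ge c_d\delta\sqrt{\omega_d(n)/s}$.

\section{Discussions}
Under a Lipschitz assumption alone, one subsample can serve all parameter values. Its size has no dependence on $n$ when $d=1$, and grows extremely slowly, though unavoidably, when $d\ge2$. We end with some limits of the analysis.

\paragraph{Cost of selection.}
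The construction in Theorem~\ref{thm:main} uses $B(p)$ on a fine net, and we regard it as an existence result. Theorem~\ref{thm:random} is cheap, but uses about $r^2$ rows at the largest radius. We do not know whether $s_*$ rows can be found equally cheaply, and we prove nothing about pivoted LU or QR.

\paragraph{Many parameters.}
The constants $C_d$ are large and have not been optimised. The factor $\Lambda^d$ is necessary by Theorem~\ref{thm:lower}, so problems with many parameters will need structure beyond Lipschitz continuity.

\paragraph{Smoother families.}
The examples behind $\omega_d$ and $\lambda_d$ rely on peaks at small scales. It would be interesting to determine the analogue of $s_*$ when higher derivatives of $A(p)$ are bounded.

\begin{thebibliography}{99}\small
\bibitem{ACD} B.~Adcock, J.~M.~Cardenas, and N.~Dexter. A unified framework for learning with nonlinear model classes from arbitrary linear samples. arXiv:2311.14886, 2023.
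\bibitem{AC} J.-Y.~Audibert and O.~Catoni. Robust linear least squares regression. \emph{Ann. Statist.}, 39, 2011.
\bibitem{BN} O.~Balabanov and A.~Nouy. Randomized linear algebra for model reduction. Part II: minimal residual methods and dictionary-based approximation. arXiv:1910.14378, 2019.
\bibitem{BSS} J.~Batson, D.~A.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem{BDM} C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 43, 2014.
\bibitem{CRRST} A.~K.~Chandra, P.~Raghavan, W.~L.~Ruzzo, R.~Smolensky, and P.~Tiwari. The electrical resistance of a graph captures its commute and cover times. \emph{Comput. Complexity}, 6, 1996.
\bibitem{CDKU} A.~Chkifa, M.~Dolbeault, D.~Krieg, and M.~Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.
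\bibitem{CNW} M.~B.~Cohen, J.~Nelson, and D.~P.~Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016.
\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{EST} M.~Eigel, R.~Schneider, and P.~Trunschke. Convergence bounds for empirical nonlinear least-squares. arXiv:2001.00639, 2020.
\bibitem{EKN} E.~N.~W.~Epperly, D.~Kressner, and Y.~Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.
\bibitem{Erc} E.~Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.
\bibitem{HN} F.~Hrobat and Y.~Nakatsukasa. Solving a sequence of eigenvalue problems using snapshot and row subsampling. arXiv:2610.19326, 2026.
\bibitem{JN} E.~Jones and Y.~Nakatsukasa. SubApSnap: Solving parameter-dependent linear systems with a snapshot and subsampling. arXiv:2510.04825, 2025.
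\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{LMT} I.~Limonova, Yu.~Malykhin, and V.~Temlyakov. One-sided discretization inequalities and sampling recovery. arXiv:2402.00848, 2024.
\bibitem{Oli} R.~I.~Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem{Oss} M.~Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.}, 15, 1987.
\bibitem{PN} T.~Park and Y.~Nakatsukasa. Low-rank approximation of parameter-dependent matrices via CUR decomposition. arXiv:2408.05595, 2024.
\bibitem{Tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\end{thebibliography}
\end{document}
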